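\documentclass{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newenvironment{example}{\medskip\noindent{\em Example:}}{\medskip}

\def\ra{\rightarrow}
\def\Ra{\Rightarrow}
\def\fa{\forall}
\def\Z{\mathbb{Z}}
\def\one{\mathbf{1}}
\def\SP{\#\mathrm{P}_1}

\begin{document}

\title{Counting proofs of positive formulae}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that it is undecidable whether two simple types, over
arbitrarily many atoms, have the same number of long normal
inhabitants of every depth, and whether the first has at least as many
as the second of every size. For formulae of minimal predicate logic
with one positive quantifier, equality at every size is undecidable as
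well. For one fixed such formula, counting the proofs of size $n$ is
$\SP$-complete, whereas it takes polynomial time for each fixed
quantifier-free formula. In contrast, for every positive formula and
every $m \geq 2$, a context-free grammar counts the proofs modulo $m$.
Congruence modulo $m$ of two counting sequences is thus decidable, and
we prove it {\sc Tower}-complete. These results carry over to the
positive types of System F.
\end{abstract}

\section{Introduction}

When the proofs of a formula are the trees generated by a finite
unambiguous grammar, counting them raises no difficulty. The grammar
is read as a system of polynomial equations, the number of proofs of
size $n$ is obtained in time polynomial in $n$, and we can decide
whether two formulae have equally many proofs of each size, or of each
depth. This is the case for the formulae that express datatypes, such
as $Q \ra (Q \ra Q \ra Q) \ra Q$.

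Other formulae have proofs that introduce an unbounded number of
hypotheses. For minimal propositional logic, {\em i.e.} simply typed
lambda-calculus, Ben-Yelles has shown how to list the long normal
proofs by increasing depth and how to compute their total number,
finite or infinite \cite{BenYelles,Hindley} (see \cite{DZ,EMP} for
later algorithms). These proofs do not always form a context-free
language \cite{Zaionc}, but their {\em schemes}, in which hypotheses
with the same statement are no longer told apart, do \cite{TAH,BD}.
Dowek and Jiang \cite{DJ}, using their calculus of brackets
\cite{bracket}, have extended this description to the formulae of
minimal predicate logic whose quantifiers are all positive: a grammar
generates the schemes, and each scheme yields finitely many proofs.

Such a grammar does not say how many proofs a scheme yields. In the
examples of \cite{DJ}, this number is a polynomial in the depth, and one
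might expect a refined grammar to keep track of it. In this paper, we
show that this is so modulo any integer, but that the exact numbers can
encode arbitrary computations. Write $s_A(n)$ and $d_A(n)$ for the
numbers of long normal proofs of a positive formula $A$ that have size
$n$ and depth $n$ respectively.

First, we build a grammar that counts proofs modulo $m$, and deduce
that congruence modulo $m$ of $s_A$ and $s_B$, or of $d_A$ and $d_B$, is
decidable. Then, we prove that neither $d_A = d_B$ nor $s_A \geq s_B$ is
decidable, even for propositional formulae, when the number of atoms is
not bounded. With one quantifier, $s_A = s_B$ is undecidable too, and
the function $s_A$ of a fixed formula may be complete for Valiant's
class $\SP$ of counting problems with unary input \cite{Valiant}.
Finally, we show that the congruence problems are complete for the
non-elementary class {\sc Tower} \cite{Schmitz}, and we transfer all
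this to System F. One case is not settled: for propositional formulae,
we only prove that $s_A = s_B$ has no primitive recursive decision
procedure.

The lower bounds read proof search as the execution of a machine
walking on a tree of eigenvariables. This idea is due to Schubert,
Urzyczyn and Walukiewicz-Chrz\k{a}szcz, who have used it to show that
positive provability is co-2-{\sc Nexptime}-hard \cite{SUW1}, and
non-elementary when the number of eigenvariables is restricted
\cite{SUW2}. Such a machine can neither erase a hypothesis nor notice
that one is missing. Our main observation is that it acquires these
abilities when we subtract the numbers of proofs of two formulae, as
unwanted proofs can be made to cancel. Negative weights play a similar
role in first-order model counting \cite{VMD}, where a fixed
$\SP$-complete sentence is known \cite{Beame}. Cancellation has also been
used by Garrabrant and Pak \cite{GP} to show that congruence modulo $2$
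is undecidable for the numbers of pattern-avoiding permutations. For
proofs, congruences remain tame, as in the theorem of Blatter and
Specker on finite structures \cite{BS}.

\section{Proof-terms and schemes}

\subsection{Positive formulae}

We use minimal predicate logic, with $\ra$ and $\fa$ only, and the
proof-terms of \cite{DJ}.

\begin{definition}[Positive and negative formulae]
With $P$ ranging over atoms, the {\em positive} formulae $A$ and the
{\em negative} formulae $N$ are given by
$$A ::= P \mid N \ra A \mid \fa x~A \qquad\qquad N ::= P \mid A \ra N$$
\end{definition}

A negative formula is written $A_1 \ra \dots \ra A_r \ra P$, and the $A_i$
are its {\em premises}. A positive formula is a sequence of quantifiers
and of negative {\em hypotheses}, followed by an atom. In both cases the
last atom is the {\em target}. A formula without quantifiers is {\em
propositional}. If $H$ is a list $N_1, \dots, N_k$, we write $H \ra A$ for
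$N_1 \ra \dots \ra N_k \ra A$. Atoms have {\em order} $1$, and the order of
$A \ra B$ is the maximum of the order of $B$ and the order of $A$ plus
one.

\subsection{Size and depth}

\begin{definition}[Proof-terms]
Let $\Delta$ declare distinct proof variables of negative types. The
{\em proof-terms} of $\Delta \vdash A$, taken up to renaming of bound
variables, are the following.
\begin{itemize}
\item If $A = N \ra B$, the terms $\lambda \alpha~t$, with $t$ a proof-term
of $\Delta, \alpha : N \vdash B$.
\item If $A = \fa x~B$, with $x$ not free in $\Delta$, the terms
$\lambda x~t$, with $t$ a proof-term of $\Delta \vdash B$.
\item If $A$ is atomic, the {\em applications} $(\alpha~t_1 \dots t_r)$,
$r \geq 0$, with $\alpha : A_1 \ra \dots \ra A_r \ra A$ in $\Delta$ and $t_i$ a
proof-term of $\Delta \vdash A_i$.
\end{itemize}
A {\em proof} of $A$ is a proof-term of $\vdash A$.
\end{definition}

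These are the $\beta$-normal $\eta$-long terms. The applications of a
proof-term form an ordered tree, its {\em shape}. The {\em size} is the
number of nodes of this tree, and the {\em depth} is the number of nodes
on a longest branch. This defines $s_A$ and $d_A$. Equalities,
inequalities and congruences between such sequences are meant to hold
for all $n$.

\begin{example}
The proofs of $A = ((Q \ra Q) \ra Q) \ra Q$ are the terms
$\lambda \alpha~(\alpha~\lambda \beta_1 \dots (\alpha~\lambda \beta_k~\beta_i) \dots)$
with $1 \leq i \leq k$. Thus $s_A(n) = d_A(n) = n-1$ for $n \geq 1$.
\end{example}

A function is in $\SP$ if its value at $n$ is the number of accepting
computations of a fixed nondeterministic polynomial time machine on
the input $1^n$. This class has complete functions for polynomial time
Turing reductions with unary queries \cite{Valiant,Beame}. The next
proposition is routine.

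\begin{proposition}\label{easy}
For each positive formula $A$, the function $s_A$ is in $\SP$. If $A$ is
propositional, $s_A(n)$ is computable in time polynomial in $n$.
\end{proposition}

\begin{proof}
A proof of size $n$ is determined by the list of its head variables,
each given by its position in a context of at most $n|A|$ declarations.
This list has $O(n \log n)$ bits, and can be guessed and checked in
polynomial time. If $A$ is propositional, we tabulate the number of
proof-terms of size $j \leq n$ of each atom, in each context made of at
most $(n-j+1)|A|$ subformulae of $A$. Only the multiplicity of each
subformula matters, so the table has polynomially many entries. Each is
a sum of polynomially many products of entries with a smaller $j$.
\end{proof}

\subsection{Schemes}

Assume that the bound variables of $A$ are distinct from each other and
from its free variables. In a proof of $A$, the type of each proof
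variable is a renamed copy of a negative subformula of $A$. Labelling
each node of the shape with the subformula its head variable comes
from, we obtain the {\em scheme} of the proof. This is the notion of
\cite{DJ}, with the abstractions left implicit. For a labelled tree
$\pi$, we write $\mu_A(\pi)$ for the number of proofs of $A$ with scheme
$\pi$.

\section{A grammar to count proofs modulo $m$}

In \cite{bracket,DJ}, a context is a nest of brackets, and finitely many
contexts remain when identical items are merged. In this section, we
keep the nesting but count identical items modulo $m$. We fix $A$ and
$m \geq 2$.

The {\em blocks} of $A$ are the following occurrences of positive
formulae. The formula $A$ is the block of level $0$. The premises of the
hypotheses of a block of level $l$ are its {\em children}, and are blocks
of level $l+1$.

\begin{definition}[Configuration]
A {\em configuration} $(T,\varphi)$ is a finite tree $T$ with a
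distinguished node $\varphi$. The root is labelled by $A$, and the
children of a node labelled by $B$ are labelled by children of $B$.
\end{definition}

A configuration stands for a sequent. Each node has its own copies of
the term variables quantified by its label, and the formulae attached to
a node use the copies owned by its ancestors, itself included. The
context declares a proof variable for each pair $(\psi,N)$, where $\psi$ is
a node and $N$ is a hypothesis of its label. The goal is the target of the
label of $\varphi$.

The variable $(\psi,N)$ can be applied to this goal exactly when two
conditions hold. First, $N$ and the label of $\varphi$ have the same
target $P$ in $A$. Second, $\psi$ and $\varphi$ have the same ancestor at
level $l$, where $l$ is the greatest level of a block quantifying a
variable of $P$, or $0$ if there is none. We then call $(\psi,N)$ {\em
available}. After the abstractions of the $i$-th argument, we reach the
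configuration $C_{\psi,N,i}$ obtained by adding to $\psi$ a new child,
labelled by the $i$-th premise of $N$, and distinguishing this child.
Hence the number $\mu(C,\pi)$ of proof-terms of $C$ with scheme $\pi$
satisfies
\begin{equation}\label{rec}
\mu(C, N_0(\pi_1, \dots, \pi_r)) =
\sum_{(\psi,N)} \prod_{i=1}^r \mu(C_{\psi,N,i}, \pi_i)
\end{equation}
where the sum is over the available pairs such that $N$ is an occurrence
of the formula $N_0$. For the configuration with one node, this number
is $\mu_A(\pi)$.

\begin{definition}[Residues]
By induction from the deepest blocks, a {\em residue} of a block $B$ is a
function from the disjoint union of the sets of residues of the children
of $B$ to $\Z/m\Z$. Residues of different blocks are considered different.
The residue of a node maps each $\rho$ to the number, modulo $m$, of its
children of residue $\rho$. The residue of $(T,\varphi)$ is the sequence
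$(\rho_0, \dots, \rho_l)$ of the residues of the nodes on the path from the
root to $\varphi$, where, for $i < l$, the child lying on this path is
omitted from the count $\rho_i$.
\end{definition}

Configurations have finitely many possible residues. Their number is
bounded by a tower of exponentials of height $O(|A|)$, with $m$ on top.

\begin{proposition}\label{residues}
Let $(T,\varphi)$ have residue $K$. Modulo $m$, the number of nodes $\psi$
such that $(\psi,N)$ is available and $(T,\psi)$ has residue $K'$ depends
only on $K$, $N$ and $K'$, and can be computed from them.
\end{proposition}

\begin{proof}
Let $K = (\rho_0, \dots, \rho_k)$ and let $\one_\rho$ be the indicator
function of $\rho$. Moving the distinguished node to its parent gives the
residue $(\rho_0, \dots, \rho_{k-1} + \one_{\rho_k})$. Moving it to a child of
residue $\rho$ gives $(\rho_0, \dots, \rho_k - \one_\rho, \rho)$, and the number
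of such children is $\rho_k(\rho)$ modulo $m$. So the moves up and the
moves down are counted modulo $m$ by two computable matrices indexed by
residues. The first condition of availability, and the level $l$ in the
second, depend only on $K$ and $N$. If the first condition holds, each
node to be counted is reached in exactly one way by moving up to level
$l$ and then down to the level of the block of $N$. The required number is
thus an entry of a product of these matrices.
\end{proof}

\begin{definition}[Counting grammar]
The non-terminals are the sequences of residues along a path of blocks
starting at $A$. Write $0_B$ for the zero residue of $B$. The start symbol
is $(0_A)$. Let $N$ be a hypothesis of the last block of $K'$, with premises
$B_1, \dots, B_r$, and let $c \in \{0, \dots, m-1\}$ be the number computed in
Proposition \ref{residues}. We take $c$ distinct copies of the rule
$$K \longrightarrow N((K',0_{B_1}), \dots, (K',0_{B_r}))$$
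\end{definition}

\begin{proposition}[Soundness and completeness modulo $m$]\label{grammar}
For every labelled tree $\pi$, the number of derivations of $\pi$ in the
counting grammar is congruent to $\mu_A(\pi)$ modulo $m$.
\end{proposition}

\begin{proof}
By induction on $\pi$, the number of derivations from the residue of $C$
is congruent to $\mu(C,\pi)$. It suffices to group the terms of (\ref{rec})
according to $N$ and to the residue $K'$ of $(T,\psi)$, since
$C_{\psi,N,i}$ has residue $(K',0_{B_i})$.
\end{proof}

\begin{theorem}\label{modular}
Let $A$ be a positive formula and $m \geq 2$. The sequence $d_A \bmod m$ is
ultimately periodic. If $m$ is a power of a prime $p$, then
$s_A(n) \bmod m$ is computed by a finite automaton reading $n$ in base $p$.
Given positive formulae $A$, $B$ and any $m \geq 2$, each of the congruences
$s_A \equiv s_B$ and $d_A \equiv d_B$ modulo $m$ is decidable, in time bounded
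by a tower of exponentials of linear height.
\end{theorem}

\begin{proof}
Take an indeterminate $y_i$ for each non-terminal, with $y_1$ for the start
symbol. Let $\Phi_i(y)$ be the sum, over the rules of the $i$-th
non-terminal, of the product of the indeterminates on the right-hand
side. The derivations of depth at most $n$ are counted by the $n$-th
iterate of $\Phi$ at $0$. Modulo $m$ this is an iteration in a finite set,
which, with Proposition \ref{grammar}, proves the claims on depth.

The generating series of the derivations by size form the solution $f$ of
$f = z\Phi(f)$. Let $J(z,y) = \det(I - z\,\partial \Phi/\partial y)$. Good's
inversion formula \cite{Good,Gessel} states that, for a polynomial
$h(z,y)$,
$$\frac{h(z,f)}{J(z,f)} = \sum_{\nu} z^{|\nu|}\,[y^\nu]\,h(z,y)\,\Phi(y)^\nu$$
where $\nu$ ranges over the vectors of natural numbers. (In each degree this
is a polynomial identity in the coefficients of $\Phi$, so no assumption on
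$\Phi(0)$ is needed.) With $h = y_1 J$, it shows that $f_1$ is the constant
term in $y$ of $y_1 J/Q_0$, where $Q_0 = \prod_i (1 - z\Phi_i/y_i)$ and the
quotient is expanded in powers of $z$.

We conclude by the standard argument of \cite{DL,RY}. Let $m = p^e$ and
$Q = Q_0^{p^{e-1}}$, so that $Q(z,y)^p \equiv Q(z^p,y^p)$ modulo $m$. For
$R \in \Z[z,y,y^{-1}]$, let $\sum_n c_n(R) z^n$ be the constant term in $y$ of
$R/Q$. The series $f_1$ has this form. For a digit $a$, let $\Lambda_a$ be the
linear map sending $z^{pi+a} y^{p\nu}$ to $z^i y^\nu$ and all other monomials
to $0$. As $R/Q \equiv RQ^{p-1}/Q(z^p,y^p)$, we have
$$c_{pn+a}(R) \equiv c_n(\Lambda_a(RQ^{p-1})) \pmod m$$
If the exponents of $R$ and $Q$ are at most $D$ in absolute value, so are
those of $\Lambda_a(RQ^{p-1})$. The finitely many such $R$, modulo $m$, are
therefore the states of an automaton with output $c_0(R)$. It is built in
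time elementary in the size of the grammar. To decide $s_A \equiv s_B$, we
compare two automata for each prime power dividing $m$.
\end{proof}

\section{Programs as formulae}

All our lower bounds use one translation, from programs whose runs have
integer weights to pairs of positive formulae.

\begin{definition}[Program]
A {\em program} has finitely many {\em states} and {\em registers}, each with
a {\em level}, an initial state $q_0$ of level $0$, and a finite list of rules.
A {\em memory} is a finite tree in which each node of level $l$, that is at
distance $l$ from the root, holds an integer for each register of level $l$.
In a state of level $l$, the program stands at a node of level $l$. With
$\epsilon \in \{+,-\}$, the rules have the following forms.
\begin{enumerate}
\item $q \Ra \epsilon\,(q_1,\delta_1) \dots (q_r,\delta_r)$, with $r \geq 0$. The
execution splits into $r$ branches, each with its own copy of the memory.
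The $i$-th adds the integer vector $\delta_i$ to the registers of the current
node and goes on in state $q_i$. The weight is $\epsilon 1$.
\item $q \Ra \epsilon\,u~q_1 \dots q_r$, with $r \in \{0,1\}$. The memory is
unchanged. The weight is $\epsilon$ times the value of the register $u$ at the
current node.
\item $q \Ra \mathsf{up}~q'$. The program moves to the parent.
\item $q \Ra \mathsf{down}~q'$. It moves to any existing child.
\item $q \Ra \mathsf{new}~q'$. It creates a child with null registers and moves
to it.
\end{enumerate}
The last three have weight $1$. A {\em run} is a finite tree of rule
applications, recording the child chosen by each $\mathsf{down}$, whose leaves
use rules with $r = 0$. Its weight is the product of their weights. Its shape,
size and depth are those of this tree.
\end{definition}

We write $\one_u$ for the vector that adds $1$ to $u$. By listing parallel
rules of forms 1 and 2, we can give a step that leaves the memory unchanged
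any weight $c + \sum_u c_u u$ with integer coefficients. By distributivity,
such a step may be treated as a single rule.

\begin{definition}[Translation]
For each state $q$ and sign $\sigma$ we take a predicate symbol $q^\sigma$. It is
nullary if $q$ has level $0$. If $q$ has level $l > 0$, it is unary and $q^\sigma$
abbreviates $q^\sigma(x_l)$.

For a register $u$ and a sign $\eta$, the list $D(u,\eta)$ contains the formula
$$q_1^{\sigma_1} \ra \dots \ra q_r^{\sigma_r} \ra q^{\epsilon\eta\sigma_1 \cdots \sigma_r}$$
for each rule of form 2 using $u$ and all signs $\sigma_i$. For a vector $\delta$,
the list $D(\delta)$ is made of $|\delta_u|$ copies of $D(u,\eta)$ for each $u$,
where $\eta$ is the sign of $\delta_u$. The list $H_l$ is defined by descending
induction on $l$. For all signs $\sigma$, $\sigma_i$, it contains
$$\begin{array}{ll}
(D(\delta_1) \ra q_1^{\sigma_1}) \ra \dots \ra (D(\delta_r) \ra q_r^{\sigma_r}) \ra
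q^{\epsilon\sigma_1 \cdots \sigma_r} & \mbox{for each rule of form 1 with $q$ of level $l$,}\\
q'^\sigma \ra q^\sigma & \mbox{for each rule of form 3 with $q$ of level $l$,}\\
q'^\sigma \ra q^\sigma & \mbox{for each rule of form 4 with $q'$ of level $l$,}\\
(\fa x_{l+1}\,(H_{l+1} \ra q'^\sigma)) \ra q^\sigma & \mbox{for each rule of form 5 with $q$ of level $l$.}
\end{array}$$
These formulae are negative, and $A^\sigma = H_0 \ra q_0^\sigma$ is closed and
positive.
\end{definition}

\begin{example}
For the rules $q \Ra +(q,\one_u)$ and $q \Ra +u$, the run of size $n$ starting
with $u = 0$ has weight $n-1$. The list $H_0$ is $(q^+ \ra q^+) \ra q^+$,
$(q^+ \ra q^-) \ra q^-$. As in the previous example, $A^+$ has $n-1$ proofs of
size $n$, and $A^-$ has none.
\end{example}

Name the non-root nodes of a memory by distinct term variables. A formula is
taken {\em at} a node of level $l$ by substituting this node for $x_l$ and its
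parent for $x_{l-1}$. A context {\em represents} the memory if it consists, at
each node of each level $l$, of one copy of $H_l$ and, for each register $u$ of
this level, of $k^+$ copies of $D(u,+)$ and $k^-$ copies of $D(u,-)$, where
$k^+ - k^-$ is the value of $u$ at this node.

\begin{proposition}[Soundness and completeness]\label{translation}
Let $\Delta$ represent a memory, $\varphi$ be a node, $q$ a state of the same level
and $\theta$ a shape. Let $n^\sigma$ be the number of proof-terms of shape $\theta$,
in $\Delta$, of $q^\sigma$ at $\varphi$. Then $n^+ - n^-$ is the total weight of the
runs of shape $\theta$ that start in state $q$ at $\varphi$.
\end{proposition}

\begin{proof}
By induction on $\theta$. Each hypothesis whose target is $q^+$ or $q^-$ at
$\varphi$ comes from a rule of $q$. We compute the contribution to $n^+ - n^-$ of
each rule whose arity is that of the root of $\theta$.
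\begin{itemize}
\item For a rule of form 1, the context extended with $D(\delta_i)$ represents
the memory of the $i$-th branch. Let $n_i^\sigma$ count there the proof-terms of
$q_i^\sigma$ whose shape is the $i$-th subtree of $\theta$. The contribution is
$$\sum_{\sigma_1, \dots, \sigma_r} \epsilon\sigma_1 \cdots \sigma_r \prod_i n_i^{\sigma_i}
= \epsilon \prod_i (n_i^+ - n_i^-)$$
\item For a rule of form 2, each copy of $D(u,\eta)$ at $\varphi$ contributes
$\eta$ times this expression, which gives the factor $k^+ - k^-$.
\item A rule of form 3 provides, for each sign, one hypothesis leading to the
parent. A rule of form 4 provides, for each sign, one hypothesis for each
child. A rule of form 5 introduces a fresh variable with its copy of $H_{l+1}$,
and the new context represents the memory with one more child.
\end{itemize}
In each case, by induction hypothesis, the contribution is the total weight of
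the runs of shape $\theta$ beginning with this rule.
\end{proof}

In particular, $s_{A^+}(n) - s_{A^-}(n)$ is the total weight of the runs of size
$n$ from $q_0$ and the memory with one node and null registers. The same holds
for depth. If all levels are $0$, the formulae $A^\sigma$ are propositional.

\section{Comparing propositional formulae}

A {\em two-counter machine} has counters $u_1$ and $u_2$, initially null, and a
final state. Each other state $q$ either increments some $u_i$ and goes to a
state $q'$, or {\em tests} some $u_i$. A test has two transitions: if $u_i > 0$ it
decrements $u_i$ and goes to $q'$, and if $u_i = 0$ it goes to $q''$. Whether such
a machine halts is undecidable \cite{Minsky}.

The weight $u_i$ forbids a decrement of a null counter. The difficulty is the
other transition, as no polynomial vanishes on all the positive integers but
not at $0$.

\subsection{Counting by depth}

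When the depth is bounded, all the branches of a rule receive the same
remaining depth. A side branch can spend it on a polynomial of large degree.

Take registers $u_1$, $u_2$ and $t$ of level $0$. Let $V_b(q)$ be the total weight of
the runs of depth at most $b$ from $q$, as a function of the registers. Thus
$V_0 = 0$. Consider the following rules, where $\mid$ separates alternatives and a
lone sign is a rule of form 1 with $r = 0$.
$$\begin{array}{c}
E \Ra + \qquad U_i \Ra +u_i \qquad F \Ra + \mid +(F,0) \qquad
G \Ra + \mid +(F,0) \mid -t\\[1mm]
Z_i \Ra + \mid -(E,0) \mid +(U_i,-\one_{u_i})(Z_i,-\one_{u_i})
\end{array}$$

\begin{proposition}\label{side}
For $b \geq 1$, we have $V_b(U_i) = u_i$, $V_b(G) = b-t$ and
$V_b(Z_i) = \prod_{j=1}^{b-1} (u_i - j)$.
\end{proposition}

\begin{proof}
By induction on $b$, together with $V_b(F) = b$. The first two rules of $Z_i$
contribute $1$ if $b = 1$, and cancel if $b \geq 2$.
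\end{proof}

\begin{theorem}\label{depth}
It is undecidable whether two propositional formulae of order at most $4$, over
arbitrarily many atoms, satisfy $d_A = d_B$. This is decidable for order at most
$3$.
\end{theorem}

\begin{proof}
Consider a two-counter machine with initial state $q_0$. Give its final state
the rule $q \Ra +$. For each transition from $q$ to $q'$ that adds $\delta$ to the
counters, take the rule
$$q \Ra +(q',\delta + \one_t)(G,0)(G,\one_t)$$
with a fourth branch $(U_i,0)$ if it decrements $u_i$, and $(Z_i,0)$ if it requires
$u_i = 0$. All rules of form 2 have $r = 0$, so the lists $D(\delta)$ consist of
atoms and $A^+$, $A^-$ have order at most $4$.

With null registers, $V_n(q_0)$ is a sum of products, one for each sequence of
fewer than $n$ consecutive transitions from $q_0$ to the final state, whether or
not the tests are respected. At the transition number $t$, counted from $0$, the
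remaining depth is $b = n-t-1 \geq 1$. By Proposition \ref{side}, this transition
contributes $(b-t)(b-t-1)$, times the value of its fourth branch, if any.

Suppose that a product is not null. The number $b-t$ is positive at first,
decreases by $2$ at each transition, and avoids $0$ and $1$. Hence $b \geq t+2$
throughout. No null counter is decremented, so $0 \leq u_i \leq t \leq b-1$, and
$V_b(Z_i) \neq 0$ forces $u_i = 0$. The sequence is therefore the halting
computation of the machine. Conversely, if the machine halts in $T$ steps, the
product of its computation is not null when $n > 2T$. As $V_n(q_0)$ is the sum of
$d_{A^+}(j) - d_{A^-}(j)$ for $j \leq n$, we have $d_{A^+} = d_{A^-}$ exactly when
the machine does not halt.

For order at most $3$, the premises of the hypotheses are atoms. The numbers of
proof-terms of depth at most $n$ of the atoms, in the two contexts, then form the
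$n$-th iterate at $0$ of a polynomial map $\Phi$. We ask whether a difference $g$ of
two coordinates vanishes on all iterates, and the usual method applies
\cite{Benedikt}. By Hilbert's basis theorem, we find a $k$ such that
$g \circ \Phi^{k+1}$ lies in the ideal generated by $g, \dots, g \circ \Phi^k$. So do
all the later $g \circ \Phi^n$, and it suffices to check $n \leq k$.
\end{proof}

\subsection{Counting by size}

Size is divided between the branches, so the previous method fails. Instead, we
make the weights proportional to probabilities, and make wrong tests unlikely
by means of a slow clock, as is done for chemical reaction networks in
\cite{SCWB}.

\begin{theorem}\label{domination}
It is undecidable whether two propositional formulae, over arbitrarily many
atoms, satisfy $s_A \geq s_B$.
\end{theorem}

\begin{proof}
Given a two-counter machine, we use registers $u_1$, $u_2$, $v$ and $t$ of level $0$.
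A first rule sets $v = 3$ and $t = 4$, and enters the initial state of the machine.
The program then proceeds by {\em ticks}. A tick has two steps: the first has
the indicated weight, and the second adds $1$ to $t$ and performs the indicated
updates. An increment is a tick of weight $t$. The final state has a tick of
weight $t$ to itself. A test $q$ of $u_i$ has two auxiliary states $\dot q$,
$\ddot q$ and the following ticks.
$$\begin{array}{c|l|l|l}
q & u_i \mbox{: to $q'$, adding } \one_v - \one_{u_i} & 1 \mbox{: to } \dot q & t-u_i-1 \mbox{: wait}\\
\dot q & v \mbox{: to } q & 1 \mbox{: to } \ddot q & t-v-1 \mbox{: wait}\\
\ddot q & v \mbox{: to } q & 1 \mbox{: to $q''$, adding } \one_v & t-v-1 \mbox{: wait}
\end{array}$$
Between ticks the program may stop, with weight $-1$ in the final state and $+1$
elsewhere.

Along ticks of non-null weight, we have $0 \leq u_i < t$ and $0 < v < t$. So the
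weights of the ticks leaving a state are non-negative and sum to $t$. Divided by
$t$, they define a Markov chain. Let $p_n$ be its probability of being in the final
state after $n$ ticks. The runs with $n$ ticks are those of size $2n+2$, no other
sizes occur, and
$$s_{A^+}(2n+2) - s_{A^-}(2n+2) = 4 \cdot 5 \cdots (n+3) \cdot (1 - 2p_n)$$

Since $\sum 1/t$ diverges, each wait ends almost surely, and the two exits are
taken with probabilities proportional to their weights. If $u_i = 0$, the test
thus ends almost surely by the right transition. If $u_i > 0$, each attempt from
$q$ takes the right transition with probability at least $1/2$, takes the wrong one
with probability at most $1/(2(v+1)^2)$, and otherwise returns to $q$. The test
then ends almost surely, and errs with probability at most $1/(v+1)^2$. As $v$
grows after each test, the probability of ever erring is at most
$\sum_{j \geq 4} j^{-2} < 1/3$.

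If the machine does not halt, $p_n < 1/3$ for all $n$, and $s_{A^+} \geq s_{A^-}$. If
it halts, $p_n > 1/2$ for large $n$, and this inequality fails.
\end{proof}

\section{Counting with one quantifier}

We now make the wrong computations cancel exactly, at each size.

\subsection{Counters by cancellation}

Define two operations on a register $v$. The operation $\mathsf{inc}$ either adds
$1$ to $v$ with weight $1$, or adds $0$ with weight $-1$. The operation $\mathsf{dec}$
has weight $v$ and then subtracts $1$ from $v$. Informally, the first sign cancels
the proofs in which a new hypothesis is never used, and the subtraction cancels
those in which it is used again. The computation below is the classical one for
creation and annihilation operators (see \cite{BF}). We write $(x)_j$ for
$x(x-1) \cdots (x-j+1)$.

\begin{proposition}\label{dyck}
Consider a word in $\mathsf{inc}$ and $\mathsf{dec}$, and call {\em height} of a prefix
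its number of $\mathsf{inc}$ minus its number of $\mathsf{dec}$. If all heights are
non-negative and the whole word has height $0$, the total weight of its executions
from $v = 0$ is the product of the heights reached by the $\mathsf{inc}$. Otherwise
it is $0$.
\end{proposition}

\begin{proof}
Let $f(v)$ be the total weight of a suffix, so that $f = (v)_0$ for the empty one.
Prefixing $\mathsf{dec}$ gives $v f(v-1)$, which sends $(v)_j$ to $(v)_{j+1}$. Prefixing
$\mathsf{inc}$ gives $f(v+1) - f(v)$, which sends $(v)_0$ to $0$ and $(v)_j$ to
$j\,(v)_{j-1}$ for $j > 0$. Finally, $(0)_j = 0$ unless $j = 0$. So the result is
non-null exactly when each suffix has at least as many $\mathsf{dec}$ as $\mathsf{inc}$,
with equality for the whole word. This is the stated condition, and each factor
$j$ is then the height reached by the corresponding $\mathsf{inc}$.
\end{proof}

\begin{proposition}\label{ackermann}
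For propositional formulae, $s_A = s_B$ has no primitive recursive decision
procedure.
\end{proposition}

\begin{proof}
Take a vector addition system with states whose transitions increment or
decrement one counter. Implement each counter by a register of level $0$, with
$\mathsf{inc}$ and $\mathsf{dec}$, and stop in the final state with weight $1$. The runs
following a given sequence of transitions have the same size, and their total
weight is a product over the registers. By Proposition \ref{dyck}, it is positive
if the sequence leads legally from null counters to null counters, and null
otherwise. Thus $s_{A^+} \neq s_{A^-}$ expresses reachability, which is not primitive
recursive \cite{CO,Leroux}.
\end{proof}

\subsection{Pool machines}

Each register is tested for zero only once, at the end. A quantifier supplies
arbitrarily many registers, and we can test one by abandoning it, as in Petri nets
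with names \cite{RF}.

\begin{definition}[Pool machine]
A {\em pool machine} has finitely many states, among them $q_0$ and $q_f$, finitely
many labels, among them $\mathit{blank}$, and instructions $(q,a,\delta,b,q')$ with
$\delta \in \{-1,0,1\}$. It acts on objects numbered $1, \dots, M$. Each has a label,
initially $\mathit{blank}$, and a non-negative value, initially $0$. In state $q$, the
instruction chooses an object labelled $a$, adds $\delta$ to its value, relabels it
$b$ and goes to $q'$.

A {\em computation} is a legal sequence of instructions and chosen objects, from
$q_0$ to $q_f$, at the end of which all values are $0$. Its weight is the product of
the values reached by its increments, a positive integer. We write $w(M,L)$ for the
total weight of the computations of length $L$ on $M$ objects.
\end{definition}

\begin{proposition}\label{pool}
From a pool machine we can construct closed positive formulae $B^+$, $B^-$ and $B$,
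each with one occurrence of a quantifier, such that $B^+$ and $B^-$ have no proof of
odd size and
$$s_{B^+}(2n) - s_{B^-}(2n) = s_B(2n) - s_B(2n+1) = \sum_{M+3L+1 = n} w(M,L)$$
\end{proposition}

\begin{proof}
The objects are the children of the root. Each has a register $v$ and, for each
label $a$, a register $u_a$. Let $\chi_a = u_a$, except that
$\chi_{\mathit{blank}} = u_{\mathit{blank}} + 1$. The states of the machine have level
$0$, and we take the rule $q_f \Ra +$. Each instruction becomes a chain of six steps
through states of its own:
\begin{itemize}
\item a step $\mathsf{down}$, a step of weight $\chi_a$, and a step adding
$\one_{u_b} - \one_{u_a}$;
\item two steps performing $\mathsf{inc}$, $\mathsf{dec}$ or nothing on $v$, according to
$\delta$, with idle steps as padding;
\item a step $\mathsf{up}$.
\end{itemize}
Start from $M$ children with null registers, and group the runs by their sequence
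of instructions and chosen objects. As long as the labels have been respected,
$\chi_a$ is $1$ on the objects labelled $a$ and $0$ on the others. So the first wrong
choice makes the weight null. If there is none, the total weight of the group is
the product, over the objects, of the weights given by Proposition \ref{dyck}.
Hence the runs of size $6L+1$ have total weight $w(M,L)$.

This program has no rule $\mathsf{new}$, so $H_0$ and $H_1$ contain no quantifier. With
fresh nullary atoms $S$ and $S'$, let $H$ be the list
$S' \ra S,~(\fa x_1\,(H_1 \ra S)) \ra S',~H_0$, and let
$$B^\sigma = H \ra (q_0^\sigma \ra S) \ra S \qquad\qquad
B = H \ra (q_0^+ \ra S) \ra (q_0^- \ra S') \ra S$$
A proof begins by using the first two hypotheses alternately, $M$ times each. Apart
from hypotheses with target $S$ or $S'$, the context then represents the memory with
$M$ children. In $B^\sigma$, one more application leads to the goal $q_0^\sigma$. In $B$,
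one leads to $q_0^+$, or two lead to $q_0^-$. The goals $S$ and $S'$ never occur again,
and the rest of the proof has a size of the form $6L+1$. The total size is thus
$2(M+3L+1)$, plus one for the proofs of $B$ that go through $q_0^-$. We conclude with
Proposition \ref{translation}.
\end{proof}

A pool machine can simulate counters. A counter is an object that is alone in
having its label, and is obtained by relabelling a blank object. Increments and
decrements are single instructions. To assert that the counter is null, the machine
gives the object a label $\mathit{dead}$, which no instruction selects, and gives the
label of the counter to a blank object. The value of a dead object never changes and
must be $0$ at the end. So, in a computation, all these assertions are true.

\begin{theorem}\label{size}
It is undecidable whether two closed positive formulae, each with one occurrence of
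a quantifier, satisfy $s_A = s_B$.
\end{theorem}

\begin{proof}
Simulate a two-counter machine that clears its counters before halting. Some
$w(M,L)$ is positive if it halts, and all are null otherwise. As none is negative,
Proposition \ref{pool} gives $s_{B^+} = s_{B^-}$ exactly when it does not halt.
\end{proof}

\begin{theorem}\label{sharp}
There is a closed positive formula $B$, with one occurrence of a quantifier, such
that $s_B$ is $\SP$-complete for polynomial time Turing reductions.
\end{theorem}

\begin{proof}
Membership is Proposition \ref{easy}. Let $f$ be $\SP$-complete. We may assume that
$f(k)$ counts the accepting computations on $1^k$ of a one-tape Turing machine that
halts within $p(k)$ steps and stays on the cells $1, \dots, p(k)$, for a polynomial $p$.
We let each halting configuration repeat in exactly one way.

We build a pool machine with some counters, and with one object for each cell. The
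value of this object is the position of the cell. Its label is the tape symbol,
together with the state if the cell is scanned. To visit the cell $i$, where $i$ is
held in a counter, the machine chooses any cell, records its label in the state, and
relabels it as an extra counter. It compares this counter with $i$, restoring both.
It blocks if they differ, and otherwise turns the counter back into a cell, with a
new label. Exactly one choice of a cell survives.

A {\em round} on input $k$ computes $p(k)$, creates the cells, sweeps $p(k)$ times from
the first cell to the last, then clears and kills the cells in order and clears all
counters except the one holding $k$. In a {\em real} round, each sweep guesses a
transition and applies it. For a left move it also guesses the cell preceding the
head. A wrong guess blocks, and so does a last configuration that is not accepting.
These guesses and checks concern only states and labels, and take no extra
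instruction. In a {\em rehearsal}, the sweeps leave the labels unchanged and
acceptance is not checked. The machine rehearses on $0, \dots, k-1$, for a $k$ of its
choice, performs a real round on $k$, and clears the last counter.

The sequence of operations on values depends only on $k$. So the computations
choosing $k$ have a common length $L(k)$ and a common weight $W(k)$, and they take a
common number $j(k)$ of blank objects. These three numbers are computed in time
polynomial in $k$ by running rehearsals. The earlier rehearsals ensure that $L$ is
strictly increasing and that $j$ is non-decreasing. On $M$ objects, there are
$(M)_{j(k)}\,f(k)$ such computations, the first factor counting the choices of blank
objects.

Let $n_k = j(k) + 3L(k) + 1$, a strictly increasing and polynomially bounded sequence.
By Proposition \ref{pool},
$$s_B(2n_k) - s_B(2n_k+1) = \sum_{i=0}^{k} (n_k - 3L(i) - 1)_{j(i)}\,W(i)\,f(i)$$
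since for $i > k$ there are not enough objects. The coefficient of $f(k)$ is
$j(k)!\,W(k) \neq 0$. So $f(0), \dots, f(k)$ are obtained in turn from $s_B$, in time
polynomial in $k$.
\end{proof}

This limits every enumeration of the proofs of $B$ by increasing size, without
repetition. Suppose that the $i$-th proof could be computed in time polynomial in its
size and in $\log i$. Running this algorithm with a clock would tell whether the $i$-th
proof has size at most $n$, and binary search would give $s_B(n)$. All of $\SP$ would
then be computable in polynomial time, which implies {\sc Exptime} $=$ {\sc Nexptime}.

Theorems \ref{size} and \ref{sharp} also hold if each abstraction is counted in the
size. Indeed, the proofs involved do not branch, and unused atomic hypotheses can be
added so that all premises introduce the same number of abstractions.

\section{Counting with nested quantifiers}

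We now show that the tower in Theorem \ref{modular} cannot be avoided. Let
$\tau_0 = 1$ and $\tau_{h+1} = 2^{\tau_h}$. The class {\sc Tower} consists of the problems
decidable in time $\tau_{e(n)}$ for an elementary function $e$, and its reductions are
elementary \cite{Schmitz}. It is {\sc Tower}-hard to decide, given $d$ and a
deterministic Turing machine with a binary alphabet, whether the machine halts on an
initially null cyclic tape of $\tau_d$ cells.

\begin{theorem}\label{tower}
For each $m \geq 2$, deciding whether two positive formulae satisfy $s_A \equiv s_B$
modulo $m$ is {\sc Tower}-complete. The same holds for $d_A \equiv d_B$.
\end{theorem}

\begin{proof}
The upper bound is Theorem \ref{modular}. For the lower bound, we use programs that
do not branch and whose registers are bits. The weights $u$ and $1-u$ test a bit. To
assign it, we test it and then add $-1$, $0$ or $1$. A run has weight $1$ if all its tests
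succeed, and otherwise its first failed test makes its weight null. We thus have a
nondeterministic machine that walks on the memory, creates nodes, and reads and
writes bits. By Proposition \ref{translation}, both $s_{A^+}(n) - s_{A^-}(n)$ and
$d_{A^+}(n) - d_{A^-}(n)$ count its successful executions of length $n$.

Such a machine can keep finitely many pointers. A pointer is a bit that is set on the
path from the root to a node, and nowhere else. It is followed by alternating
$\mathsf{down}$ with tests, and only one execution survives. It is set or erased by
walking along this path.

We use nested numbers, in the manner of \cite{Stockmeyer,SUW2}. For $h \leq d+1$, an
{\em $h$-number} is a node of level $d+2-h$ with a value below $\tau_h$. A $0$-number is a
leaf and has value $0$. An $(h+1)$-number has $\tau_h$ children, which are $h$-numbers of
values $0, \dots, \tau_h - 1$. The child of value $i$ holds, in a register, the $i$-th binary
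digit of the value of its parent. By induction on $h$, we define three routines acting
on pointers, each with exactly one successful execution:
\begin{itemize}
\item $\mathsf{make}_h$ turns a new node into an $h$-number of value $0$;
\item $\mathsf{next}_h$ adds $1$ modulo $\tau_h$, and reports whether it overflowed;
\item $\mathsf{equal}_h$ reports whether two $h$-numbers have the same value.
\end{itemize}
They are trivial for $h = 0$. For $h+1$, each routine creates an auxiliary $h$-number $i$
on a new path from the root, and runs it through all its values with $\mathsf{next}_h$.
For each value, $\mathsf{make}_{h+1}$ creates a child, applies $\mathsf{make}_h$ to it, and
increments it until it equals $i$. The other two routines guess a child of each
argument and block unless it equals $i$. Exactly one guess survives. They then update
its digit, keeping the carry in the state, or compare the two digits.

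The tape is a $(d+1)$-number. The position of the head is a $d$-number on a separate
path, and the scanned cell is found by guessing a child of the tape and calling
$\mathsf{equal}_d$. A right move is one call to $\mathsf{next}_d$. A left move is
$\tau_d - 1$ calls, counted by another $d$-number. The program has one successful
execution if the Turing machine halts, and none otherwise. So the sequences of $A^+$
and $A^-$ differ by $1$ at some $n$ in the first case, and are equal in the second.

Each routine contains a bounded number of calls to those of the previous height.
After inlining them, the program, and hence the formulae $A^\sigma$, are obtained in
elementary time. As {\sc Tower} is closed under complement, the result follows.
\end{proof}

\section{Counting normal terms of a positive type in System F}

A long normal term of a positive type contains no type application. We define its
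size and depth as before.

\begin{theorem}
Theorems \ref{modular} and \ref{tower} hold for the closed positive types of System F.
Theorems \ref{depth} and \ref{domination} hold for the universal closures of simple
types. Theorems \ref{size} and \ref{sharp} hold for closed positive types with one
group of consecutive quantifiers besides the initial one.
\end{theorem}

\begin{proof}
Replacing each type variable $X$ by an atom $\varepsilon(X)$ turns the long normal terms
of a positive type into the proofs of a positive formula \cite{bracket,DJ}. This gives
the upper bounds. Conversely, in the formulae we have constructed, a unary symbol
$q^\sigma$ of level $l$ is always applied to $x_l$. Replace this atom by a type variable
$Y_{q,\sigma}$, and $\fa x_l$ by the quantification of all the $Y_{q,\sigma}$ of level $l$.
Replace the nullary atoms by type variables quantified at the front. In corresponding
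sequents, two atoms are equal exactly when the corresponding type variables are. So
proofs and long normal terms are in a bijection that preserves shapes.
\end{proof}

\section*{Conclusion}

A finite grammar can tell whether a scheme yields a proof and, for any given $m$, how
many proofs it yields modulo $m$. The exact numbers behave quite differently: their
differences express linearity and tests for zero, which makes them undecidable to
compare and, with one quantifier, hard to compute. In particular, two counting
sequences are equal if and only if they pass a decidable test for every $m$, but the
least $m$ that separates two different sequences has no computable bound.

We do not know whether $s_A = s_B$ is decidable for propositional formulae. By
Proposition \ref{ackermann}, an algorithm would also decide reachability in vector
addition systems.

\end{document}
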